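\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\card}{Card}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}_n}
\newcommand{\Mo}{\widehat{\mathcal{M}}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\SA}{\textup{(\textbf{SA})}}
\newcommand{\WA}{\textup{(\textbf{WA})}}

\begin{document}

\title{\textbf{Optimal leading constants in Kullback-Leibler oracle inequalities for histogram selection}}
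\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saumard and Navarro proved that an over-penalized version of Akaike's Information Criterion (AIC) selects a histogram whose Kullback-Leibler loss is, with high probability, at most $1+\delta_n$ times that of the oracle, with $\delta_n=O((\ln n)^{-1/2})$. We find the best possible $\delta_n$. For $M$ partitions whose biases are bounded from below by a multiple of the power $-\beta$ of their sizes, its order is $(\ln(nM)\ln n)^{1/2}\,n^{-1/(2+2\beta)}$. A correction of AIC based on the cell counts, with no tuning parameter, attains this rate, and no selection rule does better. The density may vanish and needs only a finite entropy, the dimensions are unrestricted, and $M$ may grow faster than any polynomial. For deterministic penalties and polynomial collections, the optimal $\delta_n$ is equivalent to $(1+\beta)/\ln n$, and AIC attains it. Finally, AIC restricted to histograms without empty bins is asymptotically optimal among regular histograms, for every density with full support and finite entropy that is not itself such a histogram.

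\medskip
\noindent\textbf{MSC 2020 subject classifications:} 62G07, 62C20, 62B10.

\noindent\textbf{Key words and phrases:} model selection, AIC, over-penalization, histogram, Kullback-Leibler divergence, oracle inequality, minimax lower bound.
\end{abstract}

\section{Introduction}

Akaike's Information Criterion \cite{Akaike} compares maximum likelihood estimators by charging each of them one unit of log-likelihood per free parameter. Its justification is asymptotic, and many corrections have been designed for finite samples, starting with AICc \cite{Sugiura,HT}. Histograms are a natural setting in which to ask how much such a correction can gain. The estimators are explicit, while their Kullback-Leibler (KL) loss is hard to control: it is sensitive to cells of small probability, and one empty cell can make it infinite.

The relation between AIC and the KL loss of histograms was studied asymptotically by Hall \cite{Hall90}, who had shown for kernel estimators how strongly this loss depends on the tails of the density \cite{Hall87}. The nonasymptotic theory is due to Castellan \cite{Castellan}; see also \cite[Chapter 7]{Massart}. It mainly controls the Hellinger risk, and it led to the penalty of Birg\'e and Rozenholc \cite{BR}. Saumard \cite{Saumard} proved the quasi-optimality of AIC under structural assumptions on the density and on the partitions.

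The closest work to ours is that of Saumard and Navarro \cite{SN}. They add to AIC a deterministic term that accounts for the deviations of the excess risks. Their main result \cite[Theorem 3.2]{SN} states that for every sample size $n$, with probability at least $1-(n+1)^{-2}$, the selected model $\mh$ satisfies
\begin{equation}\label{eq:goal}
\K(f_*,\hat f_{\mh})\le(1+\delta_n)\inf_{m\in\M}\K(f_*,\hat f_m),
\end{equation}
with $\delta_n$ of order $(\ln(n+1))^{-1/2}$. The density $f_*$ must be bounded away from zero and have a moment of order $p>1$. The partitions must be lower regular, polynomially many, and have $O(n/\ln^2n)$ cells. The bias must lie between two powers of the dimension, with exponents constrained by $p$. The authors also conjecture that AIC cannot offer such a guarantee at all sample sizes.

Leading constants that tend to one are known in neighbouring problems. For the least-squares loss, see Stone \cite{Stone85}, Celisse \cite{Celisse}, Arlot and Lerasle \cite{AL} and, in regression, Arlot \cite{Arlot}. For likelihood cross-validation with large validation sets and bounded log-densities, see \cite{vdL}. Recent high-probability bounds in KL divergence do without bounded density ratios. They concern smoothed estimators on one fixed alphabet \cite{CSS,Mourtada} or well-specified aggregation \cite{CLMQZ}, and do not give (\ref{eq:goal}). To our knowledge, the optimal size of $\delta_n$ has not been identified.

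Our contributions are the following.

\begin{itemize}
\item We prove (\ref{eq:goal}) with a polynomially small $\delta_n$, for a penalty computed from the cell counts (Theorem \ref{th:main}). We remove the lower bound on the density, the moment condition, the bound on the dimensions, the upper bound on the bias and the constraint on the exponents. The conditions on the number of models and on the cells are much weakened.

\item We show that this $\delta_n$ is optimal among all selection rules, logarithmic factors included, even under the assumptions of \cite{SN} (Theorem \ref{th:low}). This also determines how many models can be compared with a leading constant tending to one.

\item We solve the same problem for deterministic penalties (Theorems \ref{th:main} and \ref{th:det}). None of them achieves a polynomial rate. AIC is optimal among them in the worst case, including the constant in $\delta_n$ under our assumptions. This answers the conjecture of \cite{SN} in the negative, in the sense of Remark \ref{rem:conj}.

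\item For regular histograms, we prove the asymptotic optimality of AIC in KL loss without smoothness, boundedness or tail conditions (Theorem \ref{th:reg}).
\end{itemize}

For polynomial collections, and a bias at least of the order of the power $-\beta$ of the number of cells, the optimal values of $\delta_n$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & assumptions of \cite{SN} & our assumptions\\\hline
all selection rules & $\asymp n^{-1/(2+2\beta)}\ln n$ & $\asymp n^{-1/(2+2\beta)}\ln n$\\
deterministic penalties & $\asymp(\ln n)^{-2}$ & $\sim(1+\beta)/\ln n$
\end{tabular}
\end{center}

Section \ref{sec:frame} describes the framework and the procedures, and Section \ref{sec:results} states the upper and lower bounds. Section \ref{sec:tools} collects the probabilistic tools. Section \ref{sec:reg} treats regular histograms. The tools are proved in Section \ref{sec:proofs} and the statistical results in Appendix \ref{app}.

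\section{Statistical Framework and Notations}\label{sec:frame}

Throughout, $C$ is an absolute positive constant and $L$ is a positive constant that depends only on the constants in the assumptions in force. Both may change from one occurrence to the next. We write $\bar y=y\vee1$ for a real number $y$, and
\[
\phi(y,y')=y\ln(y/y')-y+y'\ge0\qquad(y\ge0,\ y'>0).
\]

\subsection{Maximum Likelihood on Histogram Models}

We observe $n$ independent variables with law $P=f_*\mu$, where $\mu$ is a known probability measure on a space $\mathcal Z$. We always assume that $P|\ln f_*|<\infty$. The empirical measure is $P_n$, the contrast is $\gamma(f)=-\ln f$, and $\K(f,g)=\int f\ln(f/g)\,d\mu$.

A model $m$ is the set of densities that are constant on the cells of a finite partition $\Lambda_m$. Cells have positive $\mu$-measure, and their number is $k_m=D_m+1$. For a set $I$, let $N_I=nP_n(I)$ and $\lambda_I=nP(I)$. The maximum likelihood estimator and the projection of $f_*$ on $m$ are
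\[
\hat f_m=\sum_{I\in\Lambda_m}\frac{N_I}{n\mu(I)}\one_I,\qquad
f_m=\sum_{I\in\Lambda_m}\frac{\lambda_I}{n\mu(I)}\one_I .
\]
The loss $\ell(m)=\K(f_*,\hat f_m)$ is the sum of the bias $\K(f_*,f_m)$ and of the excess risk
\[
p_1(m)=\K(f_m,\hat f_m)=\frac1n\sum_{I\in\Lambda_m}\phi(\lambda_I,N_I),
\]
where $\phi(0,0)=0$ and $\phi(y,0)=\infty$ for $y>0$.

\subsection{Occupied Models}

Let $\M$ be a finite collection of models.

\begin{definition}
A model $m$ is \emph{occupied} if $N_I\ge1$ for all $I\in\Lambda_m$. The set of occupied models of $\M$ is $\Mo$, and $\ell_*=\inf_{m\in\Mo}\ell(m)$.
\end{definition}

If all cells have positive probability, a model that is not occupied has infinite loss. Then $\ell_*$ is the infimum in (\ref{eq:goal}). Given a penalty, we select
\begin{equation}\label{eq:select}
\mh\in\arg\min_{m\in\Mo}\bigl\{P_n\gamma(\hat f_m)+\pen(m)\bigr\}.
\end{equation}
If $\Mo$ is empty, $\mh$ is arbitrary and $\ell_*=\infty$. Discarding partitions with empty or nearly empty cells is a usual precaution; see for instance \cite{Arlot}.

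We write $\mh_\Delta$ for the choice made with the over-penalization of \cite{SN},
\[
\pen_\Delta(m)=\frac{D_m}n+\frac\Delta n\max\Bigl\{D_m\sqrt{\tfrac{D_m\ln(n+1)}n},\ \sqrt{D_m\ln(n+1)},\ \ln(n+1)\Bigr\},
\]
and $\mh_{\rm AIC}$ when $\Delta=0$.

\subsection{Penalization by the Cell Counts}

The ideal penalty is $P\gamma(\hat f_m)-P_n\gamma(\hat f_m)=(P_n-P)\ln\hat f_m$. It is usually centered at $f_m$. Since $f_m$ may be arbitrarily small here, we center it at
\[
g_m=\sum_{I\in\Lambda_m}\frac{\bar\lambda_I}{n\mu(I)}\one_I ,
\]
which need not be a density. For an occupied model,
\begin{equation}\label{eq:dec}
\ell(m)+P\gamma(f_*)=P_n\gamma(\hat f_m)+Q(m)+(P_n-P)\ln g_m,\qquad
Q(m)=\frac1n\sum_{I\in\Lambda_m}(N_I-\lambda_I)\ln\frac{N_I}{\bar\lambda_I}.
\end{equation}
When all the $\lambda_I$ are at least one, $Q(m)$ is the sum $\K(f_m,\hat f_m)+\K(\hat f_m,f_m)$ of the true and empirical excess risks. AIC replaces it by $D_m/n$. A summation by parts for the binomial law, given in (\ref{eq:stein}) below, suggests a finer estimate.

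\begin{definition}
Let $\psi(0)=\psi(1)=2$ and $\psi(i)=i\ln\frac{i}{i-1}$ for $i\ge2$. We set
\[
\pen_\psi(m)=\frac1n\sum_{I\in\Lambda_m}\psi(N_I),
\]
and we write $\mh_\psi$ for the corresponding choice in (\ref{eq:select}).
\end{definition}

For $i\ge2$ we have $\psi(i)=1+\frac1{2i}+\frac1{3i^2}+\cdots$. Thus $\psi$ is nonincreasing with values in $[1,2]$, and $\pen_\psi$ adds to AIC a charge for sparsely filled cells. It has the same computational cost as AIC.

\begin{remark}
If every cell holds at least two points, the criterion equals the leave-one-out likelihood criterion up to an additive constant. The first-order equivalence of the latter with AIC goes back to \cite{Stone77}. The finite value of $\psi(1)$ matters, however. Cross-validation rejects any model with a cell holding exactly one point, even if that model is by far the best. For a cell of probability $1/n$, this happens with probability close to $1/e$.
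\end{remark}

\section{Theoretical Guarantees}\label{sec:results}

\subsection{Excess Risks on an Occupied Model}

The first result holds for every density and every partition.

\begin{theorem}\label{th:one}
Let $m$ be a model, $n\ge2$, $z\ge1$ and $\tilde z=z\ln(e+z)$. With probability at least $1-15e^{-z}$, either $m$ is not occupied or the following inequalities hold:
\begin{align}
k_m&\le C\bigl(np_1(m)+\tilde z\bigr),\label{eq:one1}\\
|Q(m)-\pen_\psi(m)|&\le C\Bigl(\sqrt{\frac{p_1(m)z}n}+\frac{\tilde z}n\Bigr),\label{eq:one2}\\
0\le\pen_\psi(m)-\frac{k_m}n&\le\Bigl(\frac1T+\frac C{T^2}\Bigr)p_1(m)+Ce^T\frac{\tilde z}n\qquad\text{for all }T\ge1.\label{eq:one3}
\end{align}
If $\lambda_I\ge T$ for all $I\in\Lambda_m$, the factor $e^T$ in (\ref{eq:one3}) can be replaced by $T^2$.
\end{theorem}

The corresponding result \cite[Theorem 3.1]{SN} requires all the $\lambda_I$ to be at least of order $\ln n$. Here occupancy takes the place of this assumption. If the expected number of empty cells exceeds $z$, the model is occupied with probability at most $e^{-z}$. Otherwise, few cells have a small probability, and the bias of $\pen_\psi$ is no larger than its fluctuations.

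\subsection{Oracle Inequalities}

We first recall the set of assumptions \SA\ of \cite{SN}. They bear on all $m\in\M$, the constants are positive, and $\tau=\sqrt3-\sqrt2$.
\begin{description}
\item[(P1)] $\card(\M)\le n^{\alpha_{\mathcal M}}$.
\item[(P2)] $D_m\le A_{\mathcal M,+}\,n/\ln^2(n+1)\le n$.
\item[(Asm)] $f_*\ge A_{\min}$, and $\int f_*^p(\ln^2f_*\vee1)\,d\mu\le J$ for some $p>1$.
\item[(Alr)] $D_m\inf_{I\in\Lambda_m}\mu(I)\ge A_\Lambda\ge A_{\mathcal M,+}(\alpha_{\mathcal M}+6)/\tau$.
\item[(Ap)] $C_-D_m^{-\beta_-}\le\K(f_*,f_m)\le C_+D_m^{-\beta_+}$.
\end{description}

\noindent\underline{Set of weaker assumptions \WA}. There are $A,a,C_-,\beta>0$ such that:
\begin{description}
\item[(W1)] $\ln\card(\M)\le A\,n^{1/(1+\beta)}/\ln(n+1)$.
\item[(W2)] Every cell $I$ of every model satisfies $P(I)>0$ and $\mu(I)\ge(n+1)^{-a}$.
\item[(W3)] $\K(f_*,f_m)\ge C_-k_m^{-\beta}$ for all $m\in\M$.
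\end{description}
The set \SA\ implies \WA, with $\beta=\beta_-$ and $a=1+\log_2(1/A_\Lambda)$. Define
\[
\omega_n(M)=\sqrt{\frac{\ln((n+1)M)\,\ln(n+1)}{n^{1/(1+\beta)}}}\,.
\]

\begin{theorem}\label{th:main}
Let $n\ge1$ and assume \WA. With probability at least $1-(n+1)^{-2}$,
\begin{equation}\label{eq:main}
\K(f_*,\hat f_{\mh_\psi})\le\bigl(1+L\,\omega_n(\card(\M))\bigr)\inf_{m\in\M}\K(f_*,\hat f_m).
\end{equation}
On the same event, (\ref{eq:goal}) also holds in each of the following cases.
\begin{enumerate}
\item[(i)] Under \textup{(\textbf{P1})}, for $\mh_{\rm AIC}$, with
$\displaystyle\delta_n=\frac{1+\beta}{\ln(n+1)}+L\frac{\ln\ln(n+2)}{\ln^2(n+1)}$.
\item[(ii)] Under \SA, for $\mh_{\rm AIC}$, with $\delta_n=L/\ln^2(n+1)$.
\item[(iii)] Under \textup{(\textbf{P1})} and \textup{(\textbf{P2})}, for $\mh_\Delta$ and any $\Delta\ge0$, with $\delta_n=L(1+\Delta)/\sqrt{\ln(n+1)}$.
\end{enumerate}
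\end{theorem}

For a polynomial collection, (\ref{eq:main}) gives $\delta_n=L\,n^{-1/(2+2\beta)}\ln(n+1)$, in place of $L(\ln(n+1))^{-1/2}$ in \cite{SN}. The oracle and the confidence level are the same, there is still no remainder term, and the bound still holds for every $n$. Moreover, $\mh_\psi$ uses none of the constants in the assumptions, whereas \cite{SN} requires $\Delta$ to exceed a threshold that depends on them. Part (iii) recovers the bound of \cite{SN} without this threshold, without (\textbf{Asm}), and without any constraint on the exponents.

\begin{remark}\label{rem:conj}
Under \SA, the restriction to occupied models has little effect, since every cell satisfies
\begin{equation}\label{eq:Tn}
\lambda_I\ge T_n:=A_{\min}A_\Lambda A_{\mathcal M,+}^{-1}\ln^2(n+1).
\end{equation}
Some model is therefore not occupied with probability at most $(n+1)^{\alpha_{\mathcal M}+1}e^{-T_n}$. This is at most $(n+1)^{-11}$ for large $n$. It is so for all $n\ge1$ if $A_{\min}A_\Lambda\ge A_{\mathcal M,+}(\alpha_{\mathcal M}+6)/\tau$, because $\ln2>2\tau$. This last condition is (\textbf{Alr}) expressed for $P$ instead of $\mu$, which is the form in which lower regularity enters \cite[Theorem 3.1]{SN}.

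The event built in our proof fails with probability at most $e^{-1}(n+1)^{-2}$. Under that condition, ordinary AIC, minimized over all of $\M$, thus satisfies (\ref{eq:goal}) for every $n\ge1$, with probability at least $1-(n+1)^{-2}$ and $\delta_n=L/\ln^2(n+1)$. In this sense the conjecture made after \cite[Theorem 3.2]{SN} is false. As $L$ is not explicit, this does not conflict with the small-sample gains observed in the simulations of \cite{SN}.
\end{remark}

The assumptions \WA\ serve only to identify $\ell_*$ with the oracle loss and to absorb a remainder term. Without them we have the following bounds.

\begin{theorem}\label{th:free}
There is an absolute constant $T_0\ge1$ with the following property. Let $n\ge2$ and $x>0$, let $\mu_{\min}$ be the smallest $\mu$-measure of a cell in the collection, and set
\[
z=x+3+2\ln\card(\M),\qquad\rho=\frac zn\ln\frac{en(e+z)}{\mu_{\min}}.
\]
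For every $f_*$, with probability at least $1-e^{-x}$, we have for all $T\ge T_0$,
\[
\sqrt{\ell(\mh_\psi)}\le\sqrt{\ell_*}+C\sqrt\rho
\qquad\text{and}\qquad
\ell(\mh_{\rm AIC})\le\Bigl(1+\frac1T+\frac C{T^2}\Bigr)\ell_*+Ce^T\rho .
\]
\end{theorem}

Let us comment on \WA. Assumption (\textbf{W1}) covers the whole range in which the leading constant can tend to one, as the next section shows. Assumption (\textbf{W2}) puts no quantitative lower bound on the cell probabilities. Their positivity is natural: a model with a $P$-null cell has infinite loss with high probability under $(1-\varepsilon)P+\varepsilon\mu$, and this law cannot be told from $P$ when $n\varepsilon$ is small. Assumption (\textbf{W3}) is the lower half of (\textbf{Ap}). Conditions of this kind appear in \cite{Stone85,Arlot}, and Section \ref{sec:reg} gives a simple sufficient condition.

\subsection{Lower Bounds}

In this section $\mathcal Z=[0,1]$, $\mu$ is the Lebesgue measure and all cells are intervals. A selection rule is any measurable, possibly randomized, function of the sample with values in $\M$.

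\begin{theorem}\label{th:low}
Let $\beta>0$ and $p>1$. There are $c>0$ and $n_0$, depending only on $\beta$ and $p$, such that the following holds. Let $n\ge n_0$, and let $M\ge2$ be an integer with $\ln M\le n^{1/(1+\beta)}/\ln(n+1)$. There is a collection $\M$ of at most $M$ models such that, for every selection rule $\widetilde m$, some density $f_*$ satisfies \WA\ with $A=1$, $a=2$, $C_-=1/4$, and
\[
\PP\Bigl(\K(f_*,\hat f_{\widetilde m})>\bigl(1+c\,\omega_n(M)\bigr)\inf_{m\in\M}\K(f_*,\hat f_m)\Bigr)\ge\frac1{5n}>\frac1{(n+1)^2}.
\]
When $M=2$, the example also satisfies \SA, with exponents $p$ and $\beta_-=\beta_+=\beta$ and with absolute values for the other constants.
\end{theorem}

Hence (\ref{eq:main}) is optimal up to the value of $L$. In particular, a leading constant tending to one can be guaranteed for all collections of at most $M_n$ models satisfying (\textbf{W2}) and (\textbf{W3}) if and only if $\ln M_n=o(n^{1/(1+\beta)}/\ln n)$.

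We call a penalty \emph{deterministic} if it depends neither on the sample nor on $f_*$. It may depend on $n$, on the partitions and on the constants in the assumptions. Examples are AIC, AICc, the penalty of \cite{BR} and $\pen_\Delta$.

\begin{theorem}\label{th:det}
Let $\beta>0$ and $\zeta\in(0,1)$. In each of the two cases below, there are collections $\M$ of two models with the following property. For every sequence of deterministic penalties, there are densities $f_*=f_{*,n}$ that satisfy the stated assumptions for large $n$, with constants independent of $n$ and of the penalties, and such that
\[
\PP\Bigl(\K(f_*,\hat f_{\mh})>(1+\delta_n)\inf_{m\in\M}\K(f_*,\hat f_m)\Bigr)\longrightarrow1 .
\]
\begin{enumerate}
\item[(a)] Assumptions \WA, and $\delta_n=(1-\zeta)(1+\beta)/\ln n$.
\item[(b)] Assumptions \SA\ with $\beta_-=\beta_+=\beta$ and $1/2\le f_*\le3/2$, and $\delta_n=1/(40\ln^2n)$.
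\end{enumerate}
\end{theorem}

These bounds match parts (i) and (ii) of Theorem \ref{th:main}. To improve on the worst-case rate of AIC, a penalty must therefore depend on the data. Both lower bounds are of minimax type, with densities that vary with $n$. They do not describe the best rate for one fixed density.

\section{Probabilistic and Analytical Tools}\label{sec:tools}

\subsection{Concentration of Sums over the Cells}

The counts of disjoint sets $I_1,\dots,I_k$ are negatively associated \cite{JP}. We use this in the form
\begin{equation}\label{eq:NA}
\E\prod_jF_j(N_{I_j})\le\prod_j\E F_j(N_{I_j}),
\end{equation}
valid for nonnegative functions $F_j$ that are all nondecreasing or all nonincreasing.

Let $G(y)=(1+y)\ln(e+y)$. For $\lambda,B>0$, let $\mathcal F(\lambda,B)$ be the set of functions $F:\{0,\dots,n\}\to\mathbb R_+$ that are nonincreasing up to some point, nondecreasing from that point on, and such that $F(i)\le B\,G(\phi(i,\lambda))$ for all $i$.

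\begin{proposition}\label{pr:conc}
Let $I_1,\dots,I_k$ be disjoint sets of positive probability, and let $F_j\in\mathcal F(\lambda_{I_j},B)$. Then $\E F_j(N_{I_j})\le CB$. Moreover, for $z\ge1$, with probability at least $1-5e^{-z}$,
\[
\Bigl|\sum_{j=1}^k\bigl(F_j(N_{I_j})-\E F_j(N_{I_j})\bigr)\Bigr|\le CB\bigl(\sqrt{kz}+z\ln(e+z)\bigr).
\]
\end{proposition}

The proof combines a truncation with the splitting into monotone parts that Agrawal \cite{Agrawal} used for the empirical relative entropy. Related bounds for the Laplace estimator are in \cite{CSS,Mourtada}. Deviations of order $z\ln z$ were identified there by Mourtada \cite{Mourtada}.

\subsection{Expectations on One Cell}

For $\lambda>0$ and an integer $i\ge0$, set
\[
u_\lambda(i)=\phi(\lambda,\bar\imath),\qquad v_\lambda(i)=\phi(i,\lambda),\qquad w_\lambda(i)=(\bar\imath-\lambda)\ln(\bar\imath/\bar\lambda).
\]
On an occupied model, their sums over the cells are $np_1(m)$, $n\K(\hat f_m,f_m)$ and $nQ(m)$.

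\begin{proposition}\label{pr:cell}
The functions $u_\lambda$, $v_\lambda$, $w_\lambda$ and $\psi$ belong to $\mathcal F(\lambda,C)$. Let $N$ be binomial with parameters $n\ge2$ and $q\in(0,1]$, and set $\lambda=nq$ and $\pi=(1-q)^n$. Then
\begin{align}
|\E w_\lambda(N)-\E\psi(N)|&\le2q+7\sqrt\pi,\label{eq:c1}\\
\E u_\lambda(N)&\ge(1-q)/2-1/\bar\lambda,\label{eq:c2}\\
|\E\psi(N)-1-1/(2\bar\lambda)|&\le C/\bar\lambda^2,\label{eq:c3}\\
|\E v_\lambda(N)-1/2-1/(12\lambda)|&\le C(q+\lambda^{-3/2})\qquad\text{if }\lambda\ge1.\label{eq:c4}
\end{align}
\end{proposition}

Inequality (\ref{eq:c4}) is a form of the classical expansion of the bias of the empirical entropy \cite{Harris}.

\subsection{A Margin-Like Relation and a Bernstein Inequality}

The moment condition of \cite{SN} is used to control the empirical bias $P_n\ln(f_*/f_m)$. Selection only involves differences between two models, and $\ln f_*$ cancels in these differences. We therefore work directly with the ratio of two step functions.

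\begin{proposition}\label{pr:bern}
Let $g$ and $g'$ be positive functions that are constant on the cells of a finite partition, and let $f$ be the projection of $f_*$ on this partition. Assume that, for some $b\ge1$,
\begin{equation}\label{eq:b}
f\wedge(g\vee g')\le e^b(g\wedge g')\qquad\mu\text{-a.e.}
\end{equation}
Set $Y=\ln(g/g')$ and $H=\int(\phi(f_*,g)+\phi(f_*,g'))\,d\mu$. Then
\begin{equation}\label{eq:margin}
P(e^{tY}-1-tY)\le6bHt^2\qquad\text{for }|t|\le1/(2b).
\end{equation}
Consequently, for $z>0$, with probability at least $1-2e^{-z}$,
\[
|(P_n-P)Y|\le5\sqrt{bHz/n}+2bz/n.
\]
\end{proposition}

Comparisons between moments of a log-likelihood ratio and the KL or Hellinger divergence have a long history; see \cite{BS,YB,Kaji}. In particular, a factor logarithmic in the density ratio appears in the work of Yang and Barron \cite{YB}. Condition (\ref{eq:b}) has the advantage that it can be checked without any bound on $f_*$.

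\section{Application to Bin Size Selection}\label{sec:reg}

Let $\mathcal Z=[0,1]^d$ with the Lebesgue measure. A regular grid is a product of $d$ partitions of $[0,1]$ into equal intervals, whose number may depend on the coordinate. Let $\M$ consist of all regular grids with at most $n$ cells. Finer grids are never occupied.

\begin{theorem}\label{th:reg}
Let $\mh$ be $\mh_{\rm AIC}$ or $\mh_\psi$. For all $\varepsilon,x>0$ there is a constant $L_{d,\varepsilon,x}$ such that, for every $n$ and every $f_*$, with probability at least $1-e^{-x}$,
\[
\K(f_*,\hat f_{\mh})\le(1+\varepsilon)\,\ell_*+L_{d,\varepsilon,x}/n .
\]
If $P$ has full support and $f_*$ is not a.e.\ equal to a histogram on a regular grid, then
\[
\frac{\K(f_*,\hat f_{\mh})}{\inf_{m\in\M}\K(f_*,\hat f_m)}\longrightarrow1\qquad\text{in probability.}
\]
\end{theorem}

This is a KL counterpart of the optimality theorem of Stone \cite{Stone85} for the least-squares loss.

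A rate follows from a local condition. Let $d=1$, and suppose that $P$ has full support and that $f_*$ is continuously differentiable and nonconstant on some interval. On a subinterval we then have $|(\sqrt{f_*})'|\ge c>0$. Since $\phi(y,y')\ge(\sqrt y-\sqrt{y'})^2$, each bin inside this subinterval contributes at least $c^2/(12k_m^3)$ to the bias. All the biases are positive, so \WA\ holds with $\beta=2$. Thus $\mh_\psi$ satisfies (\ref{eq:goal}) with
\[
\delta_n=L\,n^{-1/6}\ln(n+1).
\]
This covers the four test densities in the experiments of \cite{SN}. Two of them, the triangular and the Beta$(2,2)$ densities, do not satisfy (\textbf{Asm}).

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{pr:conc}}

We may take $B=1$. Write $N_j=N_{I_j}$ and $V_j=\phi(N_j,\lambda_{I_j})$. The Laplace transform of a binomial variable is at most that of the Poisson variable with the same mean $\lambda$, whose Cram\'er transform is $\phi(\cdot,\lambda)$. Chernoff's bound on each side of the mean gives
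\begin{equation}\label{eq:tailV}
\PP(V_j\ge y)\le2e^{-y}\qquad(y\ge0).
\end{equation}
In particular, $\E F_j(N_j)\le\E G(V_j)\le C$.

Let $y_0=z+\ln(2k)$, $\kappa=\ln(e+y_0)$ and $\tilde F_j=F_j\wedge G(y_0)$. With probability at least $1-e^{-z}$ we have $F_j(N_j)=\tilde F_j(N_j)$ for all $j$. By the Cauchy-Schwarz inequality,
\[
0\le\sum_j\E(F_j-\tilde F_j)(N_j)\le\sum_j\bigl(\E G(V_j)^2\bigr)^{1/2}\,\PP(V_j>y_0)^{1/2}\le C\sqrt k .
\]

Write $\tilde F_j=\min\tilde F_j+F_j^-+F_j^+$, where $F_j^-$ is nonincreasing, $F_j^+$ is nondecreasing and $0\le F_j^\pm\le\tilde F_j$. Fix a sign and let $W_j=F_j^\pm(N_j)$. Then $W_j\le G(V_j\wedge y_0)\le\kappa(1+V_j)$. For $|t|\le1/(2\kappa)$, (\ref{eq:tailV}) yields
\[
\ln\E e^{t(W_j-\E W_j)}\le\E\bigl[e^{tW_j}-1-tW_j\bigr]\le\frac{t^2}2\,\E\bigl[G(V_j)^2e^{(1+V_j)/2}\bigr]\le Ct^2 .
\]
By (\ref{eq:NA}), the log-Laplace transform of $S=\sum_j(W_j-\E W_j)$ is at most $Ckt^2$ on this range. Chernoff's bound with $|t|=\sqrt{z/k}\wedge(2\kappa)^{-1}$ gives $|S|\le C(\sqrt{kz}+\kappa z)$ with probability at least $1-2e^{-z}$. Finally,
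\[
\kappa z\le z\ln(e+z)+\ln(2k)\le z\ln(e+z)+2\sqrt k .
\]
A union bound over the two signs and the truncation event ends the proof.\qed

\subsection{Proof of Proposition \ref{pr:cell}}

We drop the index $\lambda$.

\emph{Shape and envelope.} The function $\psi$ is nonincreasing and bounded by $2$, and $v$ is convex. The function $u$ is a convex function of $\bar\imath$, and so is $w$ if $\lambda\ge1$. If $\lambda<1$, then $w$ is nondecreasing. All four functions are nonnegative, so they have the required shape.

At $i=0$ we have $v(0)=\lambda$, and both $u(0)$ and $w(0)$ are at most $1+\lambda\ln\bar\lambda\le G(\lambda)$. For $i\ge1$ we have $w(i)\le u(i)+v(i)$, so it suffices to bound $u(i)$. Comparing second derivatives shows that $t-1-\ln t\le2(t\ln t-t+1)$ for $t\ge1/2$. Hence $u(i)\le2v(i)$ if $i\ge\lambda/2$. If $1\le i<\lambda/2$, then $v(i)\ge\lambda(1-\ln2)/2\ge\lambda/7$, and $u(i)\le\lambda\ln\lambda\le CG(v(i))$.

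\emph{Proof of (\ref{eq:c1}).} Let $N'$ be binomial with parameters $n-1$ and $q$. For any function $F$, we have $\E[NF(N)]=\lambda\E F(N'+1)$ and $\E F(N)=q\E F(N'+1)+(1-q)\E F(N')$. This gives the classical identity
\begin{equation}\label{eq:stein}
\E[(N-\lambda)F(N)]=(1-q)\,\E\bigl[N(F(N)-F(N-1))\bigr].
\end{equation}
With $F(i)=\ln(\bar\imath/\bar\lambda)$ we obtain $\E w(N)=(1-q)\E[\psi(N)\one_{N\ge2}]-\pi\ln\bar\lambda$. Therefore
\[
0\le\E\psi(N)-\E w(N)\le2q+2\pi+2\PP(N=1)+\pi\ln\bar\lambda .
\]
It remains to note that $\PP(N=1)\le\sqrt\pi\,\lambda e^{1-\lambda/2}\le2\sqrt\pi$ and that $\pi\ln\bar\lambda\le\sqrt\pi\,\lambda e^{-\lambda/2}\le\sqrt\pi$.

Inequalities (\ref{eq:c2}) and (\ref{eq:c3}) are trivial when $\lambda<1$. From now on let $\lambda\ge1$ and $X=N/\lambda-1$. The binomial moments satisfy
\[
\E X^2=\frac{1-q}\lambda,\quad\E X^3=\frac{(1-q)(1-2q)}{\lambda^2},\quad\E X^4=\frac{3(1-q)^2}{\lambda^2}+O(\lambda^{-3}),\quad\E|X|^5\le C\lambda^{-5/2}.
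\]

\emph{Proof of (\ref{eq:c2}).} If $N\ge1$, then $u(N)=\lambda(X-\ln(1+X))\ge\lambda(X^2/2-X^3/3)$. If $N=0$, the last expression equals $5\lambda/6$. Thus
\[
\E u(N)\ge\frac{1-q}2-\frac1{3\lambda}-\frac56\lambda e^{-\lambda}\ge\frac{1-q}2-\frac1\lambda .
\]

\emph{Proof of (\ref{eq:c3}).} For all $i\ge0$ we have $|\psi(i)-1-\frac1{2(i+1)}|\le\frac C{(i+1)(i+2)}$. Moreover,
\[
\E\frac1{N+1}=\frac{1-(1-q)^{n+1}}{\lambda+q}=\frac1\lambda+O(\lambda^{-2}),\qquad\E\frac1{(N+1)(N+2)}\le\frac1{\lambda^2}.
\]

\emph{Proof of (\ref{eq:c4}).} We have $v(N)=\lambda\phi(1+X,1)$, and
\[
|\phi(1+y,1)-y^2/2+y^3/6-y^4/12|\le C|y|^5\qquad(y\ge-1).
\]
Taking expectations gives $\E v(N)=\frac12-\frac1{6\lambda}+\frac1{4\lambda}+O(q+\lambda^{-3/2})$.\qed

\subsection{Proof of Proposition \ref{pr:bern}}

Let $\chi(s)=e^s-1-s$. Consider a point where $f>0$ and (\ref{eq:b}) holds. By symmetry, assume that $g\ge g'$ at this point. Set $s=\ln(g/f)$ and $s'=\ln(g'/f)$. In terms of positive and negative parts, $Y=y_1+y_2$ with
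\[
y_1=s_+-s'_+\in[0,s_+],\qquad y_2=s'_--s_-=\ln\frac{f\wedge g}{f\wedge g'}\in[0,\,s'_-\wedge b].
\]
The bound $y_2\le b$ follows from (\ref{eq:b}).

Let $|t|\le1/(2b)$. The power series of $\chi$ gives $\chi(2ty_1)\le4t^2\chi(y_1)\le4t^2\chi(s)$. We also have $|2ty_2|\le1$, and $y^2\le(2+y)\chi(-y)$ for all $y\ge0$. Hence
\[
\chi(2ty_2)\le4t^2y_2^2\le12bt^2\chi(-y_2)\le12bt^2\chi(s').
\]
By convexity, $\chi(tY)\le6bt^2(\chi(s)+\chi(s'))$. Multiplying by $f$, we get
\[
f\chi(tY)\le6bt^2\bigl(\phi(f,g)+\phi(f,g')\bigr),
\]
which also holds where $f=0$. The integral of the left-hand side is $P\chi(tY)$. Since $\phi$ is convex in its first argument, Jensen's inequality on each cell bounds the integral of the right-hand side by $6bHt^2$. This proves (\ref{eq:margin}).

It follows that $\ln\E e^{nt(P_n-P)Y}\le6nbHt^2$. For $0<t\le1/(2b)$, we thus have $|(P_n-P)Y|\le6bHt+z/(nt)$ with probability at least $1-2e^{-z}$. Take $t=(2b)^{-1}\wedge\sqrt{z/(6nbH)}$.\qed

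\appendix

\section{Proofs of the Statistical Results}\label{app}

A model with a $P$-null cell is almost surely not occupied, so we ignore such models. When $n=1$, only the one-cell partition can be occupied and the upper bounds are trivial. We assume $n\ge2$.

\subsection{Proof of Theorem \ref{th:one}}

Write $k=k_m$, $p_1=p_1(m)$ and $\pi_I=(1-P(I))^n$. By (\ref{eq:NA}), the model is occupied with probability at most $\prod_I(1-\pi_I)\le\exp(-\sum_I\pi_I)$. If $\sum_I\pi_I>z$, there is nothing more to prove. Assume therefore that
\begin{equation}\label{eq:sumpi}
\sum_{I\in\Lambda_m}\pi_I\le z .
\end{equation}
We may also assume $k\le n$, since otherwise $m$ is never occupied.

For $T\ge1$, let $J_T$ be the number of cells with $\lambda_I<T$. We claim that
\begin{equation}\label{eq:JT}
J_T\le4ze^T .
\end{equation}
If $T>\sqrt n$, then $J_T\le n\le T^2\le e^T$. Otherwise, a cell with $\lambda_I<T$ and $P(I)\le1/2$ has $\pi_I\ge\exp(-\lambda_I-\lambda_I^2/n)\ge e^{-T-1}$. At most one cell has $P(I)>1/2$. So (\ref{eq:sumpi}) gives $J_T\le1+ze^{T+1}$, and the claim follows.

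Let $r=\sqrt{kz}+\tilde z$. By Propositions \ref{pr:conc} and \ref{pr:cell}, with probability at least $1-15e^{-z}$, the sums over the cells of $u_{\lambda_I}(N_I)$, $w_{\lambda_I}(N_I)$ and $\psi(N_I)$ are all within $Cr$ of their means. We work on this event and suppose that $m$ is occupied. By (\ref{eq:c2}), for all $T\ge1$,
\begin{equation}\label{eq:p1low}
np_1\ge\frac k2-\frac kT-J_T-Cr .
\end{equation}
Take $T=4$, and use (\ref{eq:JT}) together with $C\sqrt{kz}\le k/8+2C^2z$. This proves (\ref{eq:one1}), which in turn gives
\begin{equation}\label{eq:r}
r\le C\bigl(\sqrt{np_1z}+\tilde z\bigr).
\end{equation}

By (\ref{eq:c1}), the Cauchy-Schwarz inequality and (\ref{eq:sumpi}),
\[
n|Q(m)-\pen_\psi(m)|\le2+7\sum_I\sqrt{\pi_I}+Cr\le2+7\sqrt{kz}+Cr .
\]
With (\ref{eq:r}), this proves (\ref{eq:one2}).

Finally, (\ref{eq:c3}) and $1\le\psi\le2$ give
\[
0\le n\pen_\psi(m)-k\le\frac k{2T}+\frac{Ck}{T^2}+J_T+Cr\le\frac{np_1}T+\frac{Ck}{T^2}+2J_T+Cr ,
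\]
where the last step uses (\ref{eq:p1low}). We bound $k$ by (\ref{eq:one1}) and $r$ by (\ref{eq:r}), and we use $\sqrt{np_1z}\le np_1/T^2+T^2z$. The right-hand side is then at most
\[
\Bigl(\frac1T+\frac C{T^2}\Bigr)np_1+2J_T+CT^2\tilde z .
\]
Now (\ref{eq:JT}) yields (\ref{eq:one3}). The last assertion of the theorem is the case $J_T=0$.\qed

\subsection{Oracle Inequalities}

We prove a weighted result from which all the upper bounds follow. Let $x>0$, and let $(x_m)_{m\in\M}$ satisfy $\sum_me^{-x_m}\le1$. For two models $m$ and $m'$, let $\mu_{m,m'}$ be the smallest measure of a cell of either model. Let $\nu_{m,m'}$ be the smallest positive value of $\mu(I\cap I')$ for $I\in\Lambda_m$ and $I'\in\Lambda_{m'}$. Set
\[
b_{m,m'}=1+\ln\Bigl(\frac n{\mu_{m,m'}}\wedge\frac1{\nu_{m,m'}}\Bigr),\qquad z_{m,m'}=x+3+x_m+x_{m'},
\]
\[
\rho(m,m')=\frac{z_{m,m'}}n\bigl(b_{m,m'}+\ln(e+z_{m,m'})\bigr).
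\]

\begin{lemma}\label{le:weighted}
There is an absolute constant $T_0\ge1$ such that, with probability at least $1-e^{-x}$, the following holds for every $m\in\Mo$. First,
\begin{align}
k_m&\le Cn\bigl(\ell(m)+\rho(m,m)\bigr),\label{eq:w1}\\
\sqrt{\ell(\mh_\psi)}&\le\sqrt{\ell(m)}+C\sqrt{\rho(\mh_\psi,m)}.\label{eq:w2}
\end{align}
Second, if $\mh$ is selected with a penalty $D_m/n+\vartheta(m)$, where $\vartheta\ge0$, then for all $T\ge T_0$,
\begin{equation}\label{eq:w3}
\ell(\mh)\le\Bigl(1+\frac1T+\frac C{T^2}\Bigr)\bigl(\ell(m)+\vartheta(m)\bigr)+Ce^T\rho(\mh,m).
\end{equation}
If all cells of all models satisfy $\lambda_I\ge T$, the factor $e^T$ can be replaced by $T^2$.
\end{lemma}

\begin{proof}
Let $f$ be the projection of $f_*$ on the common refinement of $\Lambda_m$ and $\Lambda_{m'}$. Both $g_m$ and $g_{m'}$ take their values in $[1/n,1/\mu_{m,m'}]$. Moreover, on a set $I\cap I'$ of positive measure,
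\[
f\le\frac{P(I)\wedge P(I')}{\nu_{m,m'}}\le\frac{g_m\wedge g_{m'}}{\nu_{m,m'}} .
\]
So the pair $(g_m,g_{m'})$ satisfies (\ref{eq:b}) with $b=b_{m,m'}$. Next, $\bar\lambda$ minimizes $\phi(\lambda,\cdot)$ on $[1,\infty)$. For an occupied model, this gives
\begin{equation}\label{eq:H}
\int\phi(f_*,g_m)\,d\mu=\K(f_*,f_m)+\frac1n\sum_{I\in\Lambda_m}\phi(\lambda_I,\bar\lambda_I)\le\ell(m).
\end{equation}

Apply Theorem \ref{th:one} to each model with $z=x+3+x_m$, and Proposition \ref{pr:bern} to each pair with $z=z_{m,m'}$. The total probability of failure is at most $17e^{-3-x}\le e^{-x}$. On the remaining event, (\ref{eq:w1}) follows from (\ref{eq:one1}).

Let $\crit_\psi(m)=P_n\gamma(\hat f_m)+\pen_\psi(m)$. By (\ref{eq:dec}), (\ref{eq:one2}), Proposition \ref{pr:bern} and (\ref{eq:H}), all occupied $m$ and $m'$ satisfy
\begin{equation}\label{eq:comp}
\ell(m')-\ell(m)\le\crit_\psi(m')-\crit_\psi(m)+C\sqrt{\rho\,(\ell(m')+\ell(m))}+C\rho,
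\end{equation}
where $\rho=\rho(m',m)$.

For $m'=\mh_\psi$ the difference of criteria is nonpositive. If $\sqrt{\ell(m')}+\sqrt{\ell(m)}\le\sqrt\rho$, then (\ref{eq:w2}) is clear. Otherwise, dividing (\ref{eq:comp}) by this sum gives (\ref{eq:w2}).

Now let $m'=\mh$, and set $s(m)=\pen_\psi(m)-k_m/n\ge0$. The model $\mh$ minimizes $\crit_\psi-s+\vartheta$ on $\Mo$. Hence $\crit_\psi(\mh)-\crit_\psi(m)\le s(\mh)+\vartheta(m)$. We bound $s(\mh)$ by (\ref{eq:one3}), and we use $\sqrt{\rho y}\le y/T^2+T^2\rho$ in (\ref{eq:comp}). This yields
\[
\Bigl(1-\frac1T-\frac C{T^2}\Bigr)\ell(\mh)\le\Bigl(1+\frac C{T^2}\Bigr)\bigl(\ell(m)+\vartheta(m)\bigr)+Ce^T\rho ,
\]
with $T^2$ in place of $e^T$ if all the $\lambda_I$ are at least $T$. For $T$ larger than an absolute constant, (\ref{eq:w3}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:free}]
Take $x_m=\ln\card(\M)$, so that $\rho(m,m')\le\rho$ for all pairs. Apply Lemma \ref{le:weighted} to a model $m_*\in\Mo$ with $\ell(m_*)=\ell_*$.
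\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Use the same weights, with $x=1+2\ln(n+1)$. By (\textbf{W2}), $\ell_*$ is the infimum in (\ref{eq:goal}). We may assume that $\Mo$ is not empty. Set $R=n^{1/(1+\beta)}$, so that $R/n=R^{-\beta}$, and let $\omega=\omega_n(\card(\M))$. By (\textbf{W1}), we have $\omega\le L$ and $z\le Ln$. With (\textbf{W2}), this gives
\[
n\rho\le L\omega^2R\le LR .
\]
If an occupied model has $\ell(m)\le R/n$, then $k_m\le LR$ by (\ref{eq:w1}), and (\textbf{W3}) gives $\ell(m)\ge C_-(LR)^{-\beta}$. Consequently,
\begin{equation}\label{eq:lstar}
n\ell_*\ge R/L\qquad\text{and}\qquad\rho\le L\omega^2\ell_* .
\end{equation}
Squaring (\ref{eq:w2}) with $m=m_*$ now proves (\ref{eq:main}).

In (i) and (ii) we may assume that $n$ exceeds a constant depending on the assumptions. Indeed, (\ref{eq:w3}) with $T=T_0$ always gives $\ell(\mh_{\rm AIC})\le L\ell_*$. Under (\textbf{P1}) we have $\omega^2\le L\ln^2n/R$.

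For (i), take $T=\ln R-4\ln\ln n$ in (\ref{eq:w3}). Then $e^T\rho\le L\ell_*/\ln^2n$, and
\[
\frac1T+\frac C{T^2}\le\frac{1+\beta}{\ln(n+1)}+L\frac{\ln\ln n}{\ln^2n}.
\]

For (ii), take $T=T_n$ from (\ref{eq:Tn}) and use the last assertion of Lemma \ref{le:weighted}. The remainder satisfies $T_n^2\rho\le L\ell_*\ln^6n/R\le L\ell_*/\ln^2n$.

For (iii), (\ref{eq:w1}) and (\ref{eq:lstar}) give $D_{m_*}\le Ln\ell_*$ and $\ln^2(n+1)\le Ln\ell_*$. With (\textbf{P2}), they show that
\[
\vartheta(m_*)=\pen_\Delta(m_*)-D_{m_*}/n\le L\Delta\,\ell_*/\sqrt{\ln(n+1)} .
\]
We conclude by (\ref{eq:w3}), with the same choices of $T$ as for (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:reg}]
Take $x_m=d\ln2+2\ln k_m$. Then $\sum_me^{-x_m}\le(\pi^2/12)^d\le1$. For two regular grids we have $\nu_{m,m'}\ge1/(k_mk_{m'})$. Hence
\[
n\rho(m,m')\le L\ln^2(e+k_m+k_{m'}),
\]
where $L$ now depends only on $d$ and $x$. On the event of Lemma \ref{le:weighted}, (\ref{eq:w1}) then gives
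\begin{equation}\label{eq:kreg}
k_m\le L(1+n\ell(m))\qquad\text{for all }m\in\Mo .
\end{equation}
Let $y=n\ell(\mh)$. Since $y\ge n\ell_*$, we get $n\rho(\mh,m_*)\le L\ln^2(e+y)$. We may assume $\varepsilon\le1$. By (\ref{eq:w2}), or by (\ref{eq:w3}) with $T$ large enough,
\[
y\le(1+\varepsilon/4)n\ell_*+L_{d,\varepsilon,x}\ln^2(e+y)\le(1+\varepsilon/4)n\ell_*+\varepsilon y/4+L'_{d,\varepsilon,x}.
\]
This proves the first assertion.

For the second, full support ensures that $\ell_*=\inf_{m\in\M}\ell(m)$. On the same event, (\ref{eq:kreg}) gives
\[
n\ell_*\ge\inf_m\max\{n\K(f_*,f_m),\,k_m/L-1\},
\]
where the infimum runs over all regular grids. Every bias is positive, and only finitely many grids have a given number of cells. So the right-hand side tends to infinity. As $\varepsilon$ and $x$ are arbitrary, the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:low}}

We use Assouad's hypercube method \cite[Chapter 2]{Tsybakov}. The densities have narrow peaks, and the models differ in which edge of each peak they cut off. Asymptotic statements refer to $n\to\infty$ and are uniform in $M$ and in the sign vectors.

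\emph{Parameters.} If $\lfloor\log_2M\rfloor\ge\ln n$, let $d=z=\lfloor\log_2M\rfloor$. Otherwise, let $d=1$ and $z=\ln n$. Set
\[
R=n^{\frac1{1+\beta}},\quad\kappa=\frac{1\wedge\beta}{4p(1+\beta)},\quad h=n^\kappa,\quad s=h^{-2p},\quad q=\frac{R^{-\beta}}{\ln h},\quad t=\frac qh,\quad\theta^2=\frac z{8nq}=\frac{z\ln h}{8R}.
\]
For large $n$ we have $d\le z\le2R/\ln n$, so $\theta\le1/2$. Since $\ln((n+1)M)\le Cz$, we have $\theta\ge\sqrt\kappa\,\omega_n(M)/C$. Note also that $s\ge R^{-(1\wedge\beta)/2}$, $hs\to0$ and $t/s\to0$.

\emph{Models and densities.} A block consists of five consecutive intervals $A_-,S_-,H,S_+,A_+$, with respective lengths $\frac1{4d},\frac td,\frac sd,\frac td,\frac1{4d}$. Place $d$ blocks side by side, starting from $0$. The remaining interval $E$ has length $1/2-o(1)$. Cut it into $\lceil R\rceil$ equal cells, common to all models.

For $\sigma\in\{-,+\}^d$, the model $m_\sigma$ has three cells in block $j$:
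\[
H\cup S_{\sigma_j},\qquad A_{-\sigma_j}\cup S_{-\sigma_j},\qquad A_{\sigma_j}.
\]
There are $2^d\le M$ models, each with $3d+\lceil R\rceil\sim R$ cells. In block $j$, the density $f_\sigma$ equals $1$ on $A_\pm$, $h$ on $H$, $h(1+\theta)$ on $S_{\sigma_j}$ and $h(1-\theta)$ on $S_{-\sigma_j}$. On $E$ it equals the normalizing constant $(1/2-hs-2q)/(1/2-s-2t)$, which lies in $[1/2,1]$ for large $n$.

\emph{Biases.} Suppose that an interval $S_\pm$ has probability $y/d$. Merging it with $A_\pm$ creates a bias $F_A(y)/d$, and merging it with $H$ creates a bias $F_H(y)/d$, where
\begin{align*}
F_A(y)&=y\ln\frac yt-\Bigl(\frac14+y\Bigr)\ln\frac{1/4+y}{1/4+t},\\
F_H(y)&=y\ln\frac yt+hs\ln h-(hs+y)\ln\frac{hs+y}{s+t}.
\end{align*}
For $y\in[q/2,3q/2]$, both $y/t$ and $(hs+y)/(s+t)$ lie in $[h/2,3h/2]$. On this range,
\[
F_A(y)=y\ln h+O(q),\qquad F_A'(y)=\ln h+O(1),\qquad F_H(q)=0,\qquad F_H'(y)=O(1).
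\]
Let $f_*=f_\sigma$, and let $B(\sigma')$ be the bias of $m_{\sigma'}$. Block $j$ contributes $[F_A(q-q\theta)+F_H(q+q\theta)]/d$ to $B(\sigma')$ if $\sigma'_j=\sigma_j$. Otherwise it contributes the same expression with $\theta$ replaced by $-\theta$. Let $\varrho(\sigma,\sigma')$ be the proportion of coordinates in which $\sigma$ and $\sigma'$ differ. Since $q\ln h=R^{-\beta}$, we obtain
\begin{gather}
\tfrac12-o(1)\le R^\beta B(\sigma')\le\tfrac32+o(1),\label{eq:bias1}\\
B(\sigma')-B(\sigma)=(2+o(1))\,\theta R^{-\beta}\varrho(\sigma,\sigma').\label{eq:bias2}
\end{gather}

\emph{Assumptions.} For large $n$, (\ref{eq:bias1}) gives (\textbf{W3}) and (\textbf{Ap}), with $C_-=1/4$ and $C_+=2$. Every cell has length at least $(s/d)\wedge(3R)^{-1}\ge n^{-2}$, so \WA\ holds. Moreover, $f_\sigma\ge1/2$ and
\[
\int f_\sigma^p(\ln^2f_\sigma\vee1)\,d\mu\le1+(s+2t)(2h)^p\ln^2(2h)\le2 .
\]
If $M=2$, then $d=1$ and the shortest cells are those of $E$. So \SA\ holds for large $n$, with $\alpha_{\mathcal M}=1$, $A_\Lambda=1/4$ and $A_{\mathcal M,+}=\tau/28$.

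\emph{Testing.} Write $\widetilde m=m_{\tilde\sigma}$. If $\sigma$ and $\sigma'$ differ in one coordinate, then
\[
n\K(f_\sigma,f_{\sigma'})=\frac{2nq\theta}d\ln\frac{1+\theta}{1-\theta}\le\frac{8nq\theta^2}d=\frac zd .
\]
The Bretagnolle-Huber inequality states that the two error probabilities of any test between laws at KL divergence $K$ add up to at least $e^{-K}/2$; see \cite[Lemma 2.6]{Tsybakov}. Averaging over the coordinates and over the hypercube, we find $\sigma$ such that, under $f_\sigma$,
\[
\E\varrho(\sigma,\tilde\sigma)\ge e^{-z/d}/4 .
\]
If $d=1$ and $z=\ln n$, this says that $\PP(\tilde\sigma\ne\sigma)\ge1/(4n)$. If $d=z$, it gives $\PP(\varrho(\sigma,\tilde\sigma)\ge1/20)\ge1/(4e)-1/20>1/25$. In both cases, for large $n$,
\begin{equation}\label{eq:test}
\PP\bigl(\varrho(\sigma,\tilde\sigma)\ge1/20\bigr)\ge1/(4n).
\end{equation}

\emph{Losses.} Keep this $\sigma$. Let $U$ and $U_E$ be the sums of $u_{\lambda_I}(N_I)$ over the cells of $m_\sigma$ that lie in the blocks and in $E$, respectively. Each cell of $m_\sigma$ has $\lambda_I\ge R^{\beta/2}/C$, so $m_\sigma$ is occupied with probability at least $1-n^{-2}$ for large $n$. Apply Proposition \ref{pr:conc} twice, at level $2\ln n$. With probability at least $1-11n^{-2}$, the model $m_\sigma$ is occupied and
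\[
U\le C(d+\ln^2n),\qquad U_E\le CR .
\]
Since $R\theta=\sqrt{Rz\ln h/8}$ and $d\le z\le R$, we have $d+\ln^2n=o(R\theta)$.

Intersect this event with that of (\ref{eq:test}). The intersection has probability at least $1/(5n)$ for large $n$. The cells of $E$ contribute equally to the losses of all models, and the other cells contribute nonnegative terms to $p_1(\widetilde m)$. By (\ref{eq:bias1}), (\ref{eq:bias2}) and $R/n=R^{-\beta}$, we get on the intersection
\[
\ell(\widetilde m)-\ell(m_\sigma)\ge B(\tilde\sigma)-B(\sigma)-U/n\ge\theta R^{-\beta}/20
\qquad\text{and}\qquad\ell(m_\sigma)\le CR^{-\beta}.
\]
Thus $\ell(\widetilde m)\ge(1+\theta/C)\,\ell(m_\sigma)$, which proves the theorem.\qed

\subsection{Proof of Theorem \ref{th:det}}

\emph{Construction.} Let $Z_1,Z_2,Z_3$ be the three thirds of $[0,1]$, and let $k$ be an even integer. For $i=1,2$, the model $m_i$ cuts $Z_i$ into $k$ equal cells and keeps the other two thirds whole. Exchanging the roles of $Z_1$ and $Z_2$ if necessary, we assume that $\pen(m_1)\le\pen(m_2)$.

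The density $f_*$ equals $c_1=3k\lambda/n$ on $Z_1$. It equals $(2-c_1)(1\pm\eta)$ on the two halves of $Z_2$, and $1\pm k^{-\beta/2}$ on the two halves of $Z_3$. For $|y|\le1$ we have $y^2\le\phi(1+y,1)+\phi(1-y,1)\le2y^2$. So the bias of $m_2$ lies between $k^{-\beta}/6$ and $k^{-\beta}/3$. The bias of $m_1$ exceeds it by
\[
\Gamma=P\ln\frac{f_{m_2}}{f_{m_1}}=\frac{2-c_1}6\bigl(\phi(1+\eta,1)+\phi(1-\eta,1)\bigr).
\]
We choose the parameters as follows.
\begin{enumerate}
\item[(a)] Take $k\sim n^{1/(1+\beta)}\ln n$ and $\lambda=\ln k+\ln\ln k$. Choose $\eta$ so that $n\Gamma=(1-\zeta)k/(12\lambda)$. Then $c_1\to0$ and $\eta\to0$, and \WA\ holds for large $n$ with $A=a=1$ and $C_-=1/6$.
\item[(b)] Take $k\sim n/(100\ln^2n)$, $\lambda=n/(6k)$ and $\eta=0$, so that $c_1=1/2$. For large $n$ we have $1/2\le f_*\le3/2$, and \SA\ holds with $\alpha_{\mathcal M}=1$, $A_\Lambda=1/3$ and $A_{\mathcal M,+}=\tau/21>1/100$.
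\end{enumerate}
In both cases all cells have $\lambda_I\ge\lambda\to\infty$, so $g_{m_i}=f_{m_i}$. Since $ke^{-\lambda}\to0$, both models are occupied with probability tending to one. We also have $\sqrt k=o(k/\lambda)$ and $nk^{-\beta}=o(k)$. Set
\[
W=\sum_{I\in\Lambda_{m_1}}\frac1{\lambda_I}-\sum_{I\in\Lambda_{m_2}}\frac1{\lambda_I}.
\]
Then $W\sim k/\lambda$ in case (a), and $W\sim2k/(3\lambda)$ in case (b).

\emph{Expansions.} Proposition \ref{pr:conc}, together with (\ref{eq:c1}), (\ref{eq:c3}) and (\ref{eq:c4}), gives for $i=1,2$,
\begin{align*}
n\K(\hat f_{m_i},f_{m_i})&=\frac k2+\sum_{I\in\Lambda_{m_i}}\frac1{12\lambda_I}+o_\PP(k/\lambda),\\
nQ(m_i)&=k+\sum_{I\in\Lambda_{m_i}}\frac1{2\lambda_I}+o_\PP(k/\lambda).
\end{align*}
Subtracting the first line from the second,
\begin{equation}\label{eq:p1exp}
np_1(m_i)=\frac k2+\sum_{I\in\Lambda_{m_i}}\frac5{12\lambda_I}+o_\PP(k/\lambda).
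\end{equation}

The variable $nP_n\ln(f_{m_2}/f_{m_1})$ has mean $n\Gamma$ and variance $O(n\eta^2)=O(k)$. Since $P_n\gamma(\hat f_m)=P_n\gamma(f_m)-\K(\hat f_m,f_m)$, we obtain
\[
n\bigl(P_n\gamma(\hat f_{m_1})-P_n\gamma(\hat f_{m_2})\bigr)=n\Gamma-W/12+o_\PP(k/\lambda).
\]
In both cases this is negative with probability tending to one, and then $\mh=m_1$.

On the other hand, (\ref{eq:p1exp}) gives
\[
n\bigl(\ell(m_1)-\ell(m_2)\bigr)=n\Gamma+5W/12+o_\PP(k/\lambda),\qquad n\ell(m_2)=k/2+o_\PP(k).
\]
In case (a) we have $\lambda\sim\ln n/(1+\beta)$, and so
\[
\frac{\ell(m_1)}{\ell(m_2)}=1+\bigl(1-\zeta/6+o_\PP(1)\bigr)\frac{1+\beta}{\ln n}.
\]
In case (b),
\[
\frac{\ell(m_1)}{\ell(m_2)}=1+\frac{5+o_\PP(1)}{9\lambda}=1+\frac{1+o_\PP(1)}{30\ln^2n}.
\]
Each ratio exceeds the corresponding $1+\delta_n$ with probability tending to one.\qed

\end{document}
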